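# Linear equations modulo 2 on a prescribed hypergraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Khot and Naor asked how much better a cubic form can be maximized over $\{-1,1\}^n$ when the hypergraph of its monomials has additional structure. We answer this question, up to polynomial slack and logarithmic factors, for every fixed degree $k\ge3$. For a $k$-uniform hypergraph $H$ on $n$ vertices, let $\kappa(H)$ be the least maximum out-degree of a digraph in which every edge of $H$ is dominated by two of its own vertices. For forms $f$ supported on $H$, with arbitrary coefficients, we approximate $\max|f|$ within a factor $O(\kappa(H)^{k^2})$ in polynomial time. When $k=3$ the factor is $O(\kappa(H))$, and for every fixed $d\ge2$ a factor $d-\varepsilon$ is NP-hard to achieve on supports with $\kappa\le d$.

Our main result is a converse that applies to each individual hypergraph. Put $\rho=\kappa(H)^{c_k}/\log n$, where $c_k>0$ depends only on $k$ and $c_3=1$. If $\rho$ is large, a random linear map sends any trilinear form in $\Omega(\rho^{1/3})$ variables to a form supported on $H$ with nearly the same maximum. The same map shows that the sum-of-squares relaxation has integrality gap $\Omega(\rho^{1/8-\varepsilon})$ on $H$, up to degree $\rho^{\Omega_\varepsilon(1)}$. It also shows that on any sequence of hypergraphs with $\kappa\ge n^{\Omega(1)}$ there is no efficient $2^{(\log n)^{1-\varepsilon}}$ approximation, unless NP has circuits of quasi-polynomial size.

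## 1 Introduction

Let $H$ be a nonempty $k$-uniform hypergraph on $[n]=\{1,\dots,n\}$, and let $\mathcal P(H)$ be the space of functions $f:\{-1,1\}^n\to\mathbb R$ of the form
$$f(x)=\sum_{e\in H}f_e\,x_e,\qquad x_e=\prod_{v\in e}x_v .$$
The coefficients are arbitrary, and some of them may vanish. For which $H$ can one efficiently estimate $\|f\|=\max_x|f(x)|$ for all $f\in\mathcal P(H)$? When $k$ is odd, $\|f\|=\max f$. This is twice the advantage of the best assignment over a random one, in a weighted system of equations modulo 2 whose left-hand sides come from $H$.

For $k=2$, Grothendieck's inequality gives a constant factor approximation of $\|f\|$ on every graph [3]. The one-sided quantity $\max f$ is more delicate, and its dependence on the graph was studied by Alon, Makarychev, Makarychev and Naor [2]. For $k=3$, Khot and Naor [16] obtained the factor $O(\sqrt{n/\log n})$; a certifying version appears in [14]. Håstad and Venkatesh [13] showed that the factor $2^{(\log n)^{1-\varepsilon}}$ is quasi-NP-hard. In view of [2], Khot and Naor proposed to look for better guarantees in terms of the support hypergraph [16, Section 4]. Some supports are known to help: maximum degree $\Delta$ allows the factor $O(\sqrt\Delta)$, see [7]. Here we determine how far such improvements can go.

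Say that a loopless digraph on $[n]$ *dominates* $H$ if every $e\in H$ has two vertices $u,v$ such that each remaining vertex of $e$ is an out-neighbor of $u$ or of $v$. Let $\kappa(H)$ be the least maximum out-degree of such a digraph. For $k=3$ the requirement is simply that every triple contain an arc. Thus the hypergraph of all triples that contain an edge of a fixed Hamilton path has $\kappa=1$, although it has $\Theta(n^2)$ edges. A triple system of average degree $\Delta$ in which two triples share at most one vertex has $\kappa\ge\Delta/3$. Complete hypergraphs have $\kappa=\Theta(n)$.

In Section 2 we write every $f\in\mathcal P(H)$ as a sum of bilinear forms in monomials, at a cost polynomial in $\kappa(H)$. Grothendieck's inequality then gives an approximation factor independent of $n$. For $k=3$ this factor is $O(\kappa(H))$. The bounds in terms of $n$ and $\Delta$ might suggest that the truth is $\sqrt{\kappa(H)}$, but we show that linear dependence is optimal unless $P=NP$.

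Section 3 contains the main result: up to polynomial slack and logarithms, a small value of $\kappa$ is the only feature of the support that helps. For $k=3$, *every* hypergraph $H$ can simulate the unrestricted problem in $\Omega((\kappa(H)/\log n)^{1/3})$ variables. If $K_D(H)$ denotes the worst integrality gap of the degree-$D$ sum-of-squares relaxation on $\mathcal P(H)$, we obtain unconditionally
$$c_\varepsilon\left(\frac{\kappa(H)}{\log n}\right)^{\frac18-\varepsilon}\le K_D(H)\le C\,\kappa(H)\qquad\text{for }\ 6\le D\le\left(\frac{\kappa(H)}{\log n}\right)^{\eta(\varepsilon)} .$$
The same holds for every fixed $k\geq 4$ and $D\ge 2k$, with other powers of $\kappa(H)$. So a family of supports has polylogarithmic integrality gap at polylogarithmic degree if and only if $\kappa$ is polylogarithmic on it, and in that case degree $2k$ suffices. Under non-uniform complexity assumptions we also get lower bounds against all efficient algorithms, even those designed for one particular sequence of supports.

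The closest earlier results concern *universal factor graphs*, introduced by Feige and Jozeph [10] and obtained with optimal gaps by Austrin, Brown-Cohen and Håstad [5]. These papers construct special supports on which the problem stays hard when only the signs vary. We allow the sizes of the coefficients to vary too, and in return we treat all supports. Similarly, the sum-of-squares lower bounds of Grigoriev [11] and Schoenebeck [17], which we use, are for random or expanding supports. Arbitrary supports with random signs are studied, from the algorithmic side, in [1].

Our reduction labels the vertices of $H$ by random variables of the small instance. Its soundness is a subsampling statement, in the spirit of Barak, Hardt, Holenstein and Steurer [6]. Their theorem needs many constraints to remain after all but one of the variables of a constraint are fixed, whereas for us two vertices may determine the edge. We use the matrix Khintchine inequality instead. This mechanism is familiar from one proof of the Kerenidis–de Wolf bound [15] for two-query locally decodable codes; see [9] for related estimates. For $k\ge4$ a direct extension would run into codes with more queries, so we first reduce to three classes of vertices. That step begins with a partition into nearly uniform pieces, an idea taken from [4].

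Throughout, $k\ge 3$ is fixed and logarithms are natural. The letter $C$ denotes universal constants, and $C_k$ denotes constants depending only on $k$.

## 2 An algorithm for supports with small $\kappa$

For a tensor $A:[n]^k\to\mathbb R$ put
$$\mathrm{Opt}(A)=\max_{x^1,\dots,x^k\in\{-1,1\}^n}\sum_{i\in[n]^k}A(i)\,x^1_{i_1}\cdots x^k_{i_k}.$$
We use the same notation for rectangular matrices. Given $f\in\mathcal P(H)$, let $A(i)=f_{\{i_1,\dots,i_k\}}$ if this set is an edge, and $A(i)=0$ otherwise. Since $f$ is multilinear, $|f|\le\|f\|$ on $[-1,1]^n$, and the polarization formula gives
$$k!\,\|f\|\le \mathrm{Opt}(A)\le k^k\|f\|.\tag{1}$$
We will use Khintchine's inequality $\|a\|_2\le\sqrt2\,\mathbb E|\sum_v a_v\varepsilon_v|$, where the $\varepsilon_v$ are independent uniform signs [18]. The following consequence is a form of Littlewood's mixed norm inequality.

**Lemma 2.1.** *Suppose that $\theta:[n]^2\to\mathbb R$ satisfies $\sum_v\theta(u,v)^2\le d$ for all $u$, and let $r\neq s$. Multiplying the entries $A(i)$ of any tensor by $\theta(i_r,i_s)$ increases $\mathrm{Opt}(A)$ by a factor of at most $\sqrt{2d}$.*

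*Proof.* Fixing signs in the other $k-2$ coordinates leaves a matrix $B$ with $\mathrm{Opt}(B)\le\mathrm{Opt}(A)$. We have
$$\sum_{u,v}|\theta(u,v)B(u,v)|\le\sqrt d\sum_u\|B(u,\cdot)\|_2\le\sqrt{2d}\ \mathbb E\sum_u\Big|\sum_vB(u,v)\varepsilon_v\Big|\le\sqrt{2d}\,\mathrm{Opt}(B).\qquad\square$$

A *bilinear representation* of $f$ is an identity $f=\sum_j\sum_{a,b}B_j(a,b)\chi_a\chi_b$, where $\chi_a,\chi_b$ are monomials of degree at most $k$ attached to the rows and columns of the matrices $B_j$. Its *cost* is $\sum_j\mathrm{Opt}(B_j)$.

**Lemma 2.2.** *Given $f\in\mathcal P(H)$ and a digraph of maximum out-degree at most $d$ that dominates $H$, one can compute in polynomial time a bilinear representation of $f$ of cost at most $C_kd^{k^2}\|f\|$. For $k=3$ one can achieve cost at most $Cd\|f\|$.*

*Proof.* The *pattern* of a tuple $i$ is the set of pairs $(r,s)$ such that $i_r\to i_s$ is an arc. Let $A_P$ be the restriction of $A$ to the tuples with pattern $P$. It is obtained from $A$ by $k(k-1)$ multiplications, each by $\mathbf 1_{i_r\to i_s}$ or by $1-\mathbf 1_{i_r\to i_s}$. Lemma 2.1 gives
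$$\mathrm{Opt}(A_P)\le(1+\sqrt{2d})^{k(k-1)}\mathrm{Opt}(A).$$

If $A_P\ne0$, domination provides a partition $[k]=I\cup J$ and indices $r\in I$, $s\in J$ such that $P$ contains all pairs from $r$ to $I\setminus\{r\}$ and from $s$ to $J\setminus\{s\}$. Let $B_P$ be $A_P$ viewed as a matrix with rows $i|_I$ and columns $i|_J$. The matrices $B_P/k!$ form a bilinear representation of $f$.

Number the arcs leaving each vertex by distinct elements of $[d]$. Split $A_P$ into $d^{k-2}$ pieces according to the numbers of the $k-2$ arcs just specified. By Lemma 2.1 with $d=1$, each piece has $\mathrm{Opt}$ at most $2^{k/2}\mathrm{Opt}(A_P)$ as a tensor. On the support of a piece, $i_r$ determines the row and $i_s$ determines the column, so the same bound holds for it as a matrix. Summing over pieces and patterns and using (1) proves the first claim.

Now let $k=3$. We may assume that there are no antiparallel arcs. For $e\in H$ let $m(e)\in\{1,2,3\}$ be the number of arcs in $e$. Let $c(e)\in\{0,1\}$ be the number of vertices of $e$ that receive arcs from both other vertices, and put $r(e)=m(e)-c(e)-1\in\{0,1,2\}$. Then
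$$f=\sum_{u\to v}\sum_wA(u,v,w)(x_ux_v)x_w-\frac12\sum_{u\to v}\ \sum_{w:\,w\to v}A(u,v,w)(x_ux_v)x_w-\sum_er(e)f_ex_e .$$
Regard the first two sums as matrices whose rows are arcs and whose columns are vertices. A choice of signs for the rows is a multiplier as in Lemma 2.1. Applying that lemma once to the first matrix and twice to the second bounds their costs by $\sqrt{2d}\,\mathrm{Opt}(A)$ and $d\,\mathrm{Opt}(A)$.

Regard the third sum as a matrix with one column. If $r(e)\neq0$, we can write $e=\{u,v,w\}$ with $u\to v$ and with either $u\to w$ or $v\to w$. For each $u$ there are at most $2d^2$ such pairs $(v,w)$. By Cauchy–Schwarz and two applications of Khintchine's inequality,
$$\sum_er(e)|f_e|\le2\sqrt2\,d\sum_u\|A(u,\cdot,\cdot)\|_2\le4\sqrt2\,d\ \mathbb E\sum_u\Big|\sum_{v,w}A(u,v,w)\varepsilon_v\varepsilon'_w\Big|\le 6d\,\mathrm{Opt}(A).\qquad\square$$

A suitable digraph can be found by linear programming. Each edge $e$ has at most $Q=k^22^k$ minimal dominating sets of arcs $\gamma$. Minimize $t$ over nonnegative variables, subject to
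$$\sum_\gamma y_{e,\gamma}=1,\qquad \ell_{uv}\ge y_{e,\gamma}\ \text{ for }(u,v)\in\gamma,\qquad \sum_v\ell_{uv}\le t .$$
The optimum is at most $\kappa(H)$. The arcs with $\ell_{uv}\ge1/Q$ dominate $H$, and all out-degrees are at most $Q\kappa(H)$.

Apply Lemma 2.2 to this digraph, and let $\mathrm{Alg}(f)$ be the sum over $j$ of the maximum of $\sum_{a,b}B_j(a,b)\langle \xi_a,\xi_b'\rangle$ over unit vectors. These are semidefinite programs. By Grothendieck's inequality (see [3]), $\mathrm{Alg}(f)$ is at most twice the cost of the representation.

Recall that a *pseudo-expectation of degree $D$* is a linear functional $\widetilde{\mathbb E}$ on the polynomials of degree at most $D$ on the cube, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}g^2\ge0$ whenever $\deg g\le D/2$. Put
$$\mathrm{SOS}_D(f)=\max_{\widetilde{\mathbb E}}|\widetilde{\mathbb E}f|,\qquad K_D(H)=\sup_{0\neq f\in\mathcal P(H)}\frac{\mathrm{SOS}_D(f)}{\|f\|}.$$
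If $D\ge2k$, monomials of degree at most $k$ are unit vectors for the semi-inner product $\widetilde{\mathbb E}gh$, and so $|\widetilde{\mathbb E}f|\le\mathrm{Alg}(f)$. We have proved the following.

**Theorem 2.3.** *There is a number $\mathrm{Alg}(f)$, computable to any desired accuracy in deterministic polynomial time, such that for all $f\in\mathcal P(H)$ and $D\ge2k$,*
$$\|f\|\le\mathrm{SOS}_D(f)\le\mathrm{Alg}(f)\le C_k\,\kappa(H)^{k^2}\|f\|.$$
*For $k=3$ the last expression can be replaced by $C\kappa(H)\|f\|$.*

### 2.1 Optimality of the linear dependence when $k=3$

**Theorem 2.4.** *Fix an integer $d\ge2$ and $\varepsilon\in(0,1)$. It is NP-hard to approximate $\max f$ within a factor $d-\varepsilon$ for cubic forms with rational coefficients whose support satisfies $\kappa\le d$. Moreover, for each fixed $D\ge6$, the supremum of $K_D(H)$ over 3-uniform $H$ with $\kappa(H)\le d$ is at least $d$.*

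*Proof.* Take a system of equations $\xi_i\xi_u\xi_w=b$ in $\pm1$ variables. Let $(i,u,w,b)$ be a uniformly random equation with its three variables in uniformly random order, and put
$$g(\xi)=\mathbb E\,b\,\xi_i\xi_u\xi_w,\qquad \tau=\max_{x,y,z}\mathbb E\,b\,x_iy_uz_w,$$
where the coordinates of $x,y,z$ range over $[-1,1]$. By (1), $\tau\le\frac92\max g$.

Let $\nu_u$ be the law of $i$ given $u$. Introduce variables $x_i$, and variables $y_{u,I}$ and $z_{w,I}$ indexed by $d$-tuples $I$ of original variables. With $I\sim\nu_u^{\otimes d}$, define the linear forms
$$Y_u=\mathbb E_I\,y_{u,I},\qquad Y_u(i)=\frac1d\sum_{t=1}^d\mathbb E_I\,[\,y_{u,I}\mid I_t=i\,].$$
Define $Z_w$ and $Z_w(i)$ in the same way, using the law of $i$ given $w$. Set
$$f=\mathbb E\ b\,x_i\big(Y_u(i)Z_w+Y_uZ_w(i)-Y_u(i)Z_w(i)\big).\tag{2}$$
This form is computable in polynomial time. Draw arcs from $y_{u,I}$ and from $z_{w,I}$ to each $x_i$ such that $i$ appears in $I$. Every monomial of (2) contains an arc, so $\kappa\le d$.

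The substitution $x_i=\xi_i$, $y_{u,I}=\xi_u$, $z_{w,I}=\xi_w$ turns $f$ into $g$. Hence $\max f\ge\max g$ and $\mathrm{SOS}_D(f)\ge\mathrm{SOS}_D(g)$. On the other hand,
$$f=\mathbb E\,b\,x_iY_uZ_w-\mathbb E\,b\,x_i\,(Y_u(i)-Y_u)(Z_w(i)-Z_w).$$
Fix a $\pm1$ assignment and an index $u$. The functions $\mathbb E[y_{u,I}\mid I_t]-Y_u$, for $t\in[d]$, are projections of $I\mapsto y_{u,I}$ onto mutually orthogonal subspaces of $L_2(\nu_u^{\otimes d})$. Their squared norms therefore sum to at most 1, and convexity gives $\mathbb E_{i\sim\nu_u}(Y_u(i)-Y_u)^2\le1/d$. The same holds for $Z$. By Cauchy–Schwarz,
$$\max f\le\tau+\frac1d .$$

Håstad [12] proved that for every $\eta>0$ it is NP-hard to distinguish $\max g\ge1-\eta$ from $\max g\le\eta$. This gives the first claim. By [11, 17], for every $D$ and $\eta$ there are systems with $\mathrm{SOS}_D(g)=1$ and $\max g\le\eta$. This gives the second. $\square$

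## 3 A lower bound for every support

For tensors $T,M:[N]^3\to\mathbb R$ we use the normalized quantities
$$\mathrm{val}(T)=\frac{\mathrm{Opt}(T)}{N^3},\qquad\langle T,M\rangle=\frac1{N^3}\sum_{a\in[N]^3}T(a)M(a),\qquad\sigma(T)=\langle T,T\rangle^{1/2}.$$
Parseval's identity gives $\sigma(T)\le N^{3/2}\,\mathrm{val}(T)$. We now state our main theorem.

**Theorem 3.1.** *For every $k\ge3$ there are $c_k\in(0,1]$ and $C_k$, with $c_3=1$, such that the following holds. Let $H$ be a $k$-uniform hypergraph on $[n]$ with*
$$\rho(H):=\frac{\kappa(H)^{c_k}}{\log n}> C_k,$$
*and let $N\le n$. Then there is a random linear map $T\mapsto f_T$, from tensors on $[N]^3$ to $\mathcal P(H)$, such that for every $T$,*
$$\mathbb E\,\big|\,\|f_T\|-\mathrm{val}(T)\big|\le\frac{C\sigma(T)}{\sqrt{\rho(H)}}\le C\sqrt{\frac{N^3}{\rho(H)}}\ \mathrm{val}(T).$$

The map is built from a substructure of $H$ that we call a core. For a measure $\mu$ on $H$, write $\mu(v)$ for the measure of the edges containing $v$, and $\mu(u,v)$ for the measure of those containing both $u$ and $v$. A *$\delta$-core* of $H$ consists of:

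- a probability measure $\mu$ on $H$;
- disjoint sets $U_1,U_2,U_3\subseteq[n]$, with union $U$, such that each $e\in\operatorname{supp}\mu$ meets each $U_i$ in a single vertex $e_i$;
- weights $p:U\to[0,\infty)$ with $p(U_i)\le1$ for each $i$;
- a nonempty family $S$ of functions $s:\operatorname{supp}\mu\to\{-1,1\}$.

These must satisfy three conditions.

**(a)** $\mu(u,v)\le\delta\,p(u)$ whenever $u,v\in U$ lie in different parts.

**(b)** For every $x\in\{-1,1\}^n$ there are $s\in S$ and $y\in\{-1,1\}^U$ such that $x_e=s(e)\,y_{e_1}y_{e_2}y_{e_3}$ for all $e\in\operatorname{supp}\mu$.

**(c)** $\mu(v)\log|S|\le\delta$ for all $v\in U$.

Summing (a) over $u$ in one part shows that $\mu(v)\le\delta$ for $v\in U$. Given a core, choose independent uniform labels $\pi(v)\in[N]$ for $v\in U$, and define
$$f_T(x)=\sum_e\mu(e)\,T\big(\pi(e_1),\pi(e_2),\pi(e_3)\big)\,x_e.\tag{3}$$

Every assignment for $T$ induces an assignment for $f_T$. The difficulty is that an assignment for $f_T$ may depend on the entire labeling. The next lemma limits what can be gained in this way.

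**Lemma 3.2.** *Let $\alpha,\beta,\zeta$ be random variables on a finite probability space $(\Omega,\lambda)$, with values in disjoint finite sets $A,B,V$. Suppose that there are nonnegative weights with $p(A),p(B)\le1$ such that*
$$\lambda(\alpha=a,\zeta=v)\le\delta p(a)\quad\text{and}\quad\lambda(\beta=b,\zeta=v)\le\delta p(b)$$
*for all $a,b,v$. Let $S$ be a nonempty family of $\pm1$ functions on $\Omega$ with $\lambda(\zeta=v)\log|S|\le\delta$ for all $v$. Then for every $h:\Omega\to\mathbb R$,*
$$\mathbb E_\varepsilon\max_{s\in S}\ \max_{x\in\{-1,1\}^A,\,y\in\{-1,1\}^B}\int\varepsilon_\zeta\, s\,h\,x_\alpha y_\beta\,d\lambda\ \le\ 5\sqrt{\delta\log(|A|+|B|)}\ \|h\|_{L_2(\lambda)}.$$

*Proof.* Normalize so that $\|h\|_{L_2(\lambda)}=1$. Fix $s$, and let $G_s(\varepsilon)$ be the inner maximum. Put
$$\omega(a)=p(a)+\int_{\alpha=a}h^2\,d\lambda,\qquad\omega(b)=p(b)+\int_{\beta=b}h^2\,d\lambda .$$
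Points of weight zero have probability zero and can be discarded. Define matrices
$$M_v(a,b)=\frac1{\sqrt{\omega(a)\omega(b)}}\int_{\alpha=a,\,\beta=b,\,\zeta=v}s\,h\,d\lambda .$$
Since $\omega(A),\omega(B)\le2$, we have $G_s(\varepsilon)\le2\|\sum_v\varepsilon_vM_v\|_{\rm op}$. For $\xi\in\mathbb R^B$, Cauchy–Schwarz gives
$$\sum_v\|M_v\xi\|_2^2\le\sum_{v,a}\frac{\lambda(\alpha=a,\zeta=v)}{\omega(a)}\int_{\alpha=a,\,\zeta=v}\frac{h^2\xi_\beta^2}{\omega(\beta)}\,d\lambda\le\delta\int\frac{h^2\xi_\beta^2}{\omega(\beta)}\,d\lambda\le\delta\|\xi\|_2^2 .$$
Thus $\|\sum_vM_v^{\mathsf T}M_v\|_{\rm op}\le\delta$, and by symmetry $\|\sum_vM_vM_v^{\mathsf T}\|_{\rm op}\le\delta$. Under these two bounds, the matrix Khintchine inequality [19, Theorem 4.1.1] states that $\mathbb E\|\sum_v\varepsilon_vM_v\|_{\rm op}\le\sqrt{2\delta\log(|A|+|B|)}$. Hence
$$\mathbb E\,G_s\le2\sqrt{2\delta\log(|A|+|B|)}.\tag{4}$$

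Changing $\varepsilon_v$ changes $G_s$ by at most $2c_v$, where $c_v=\int_{\zeta=v}|h|\,d\lambda$. By Cauchy–Schwarz, $\sum_vc_v^2\le\lambda_*:=\max_v\lambda(\zeta=v)$. The bounded differences inequality [8, Section 6.1] gives $\mathbb E\,e^{t(G_s-\mathbb EG_s)}\le e^{t^2\lambda_*/2}$ for all $t$. Consequently,
$$\mathbb E\max_{s\in S}(G_s-\mathbb EG_s)\le\sqrt{2\lambda_*\log|S|}\le\sqrt{2\delta}.$$
Adding this to (4) and using $|A|+|B|\ge2$ completes the proof. $\square$

**Lemma 3.3.** *Suppose that $H$ has a $\delta$-core, let $N\le n$, and define $f_T$ by (3). For $M:[N]^3\to[-1,1]$, the random variable*
$$X_M=\sum_e\mu(e)\,(T\cdot M)\big(\pi(e_1),\pi(e_2),\pi(e_3)\big),$$
*where $T\cdot M$ is the entrywise product, has mean $\langle T,M\rangle$ and variance at most $3\delta\sigma(T)^2$. Moreover,*
$$\mathbb E\,\big|\,\|f_T\|-\mathrm{val}(T)\big|\le45\,\sigma(T)\sqrt{\delta\log n}.$$

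*Proof.* Write $\sigma=\sigma(T)$. The three labels of an edge are independent and uniform, which gives the mean. The values of $T\cdot M$ on two edges are independent unless the edges share a vertex of $U$, and their covariance is always at most $\sigma^2$. So the variance is at most $\sigma^2\sum_{v\in U}\mu(v)^2\le3\delta\sigma^2$.

To bound $\|f_T\|$ from above, we reveal the labels one part at a time. For $j\in\{0,1,2,3\}$ and $v\in U_i$, put $L^j_v=\{\pi(v)\}$ if $i\le j$, and $L_v^j=[N]$ otherwise. Define
$$\Phi_j=\max_{s,\,y}\ \sum_e\mu(e)s(e)\operatorname*{avg}_{a\in L^j_{e_1}\times L^j_{e_2}\times L^j_{e_3}}T(a)\,y_{e_1,a_1}\,y_{e_2,a_2}\,y_{e_3,a_3},$$
where $s\in S$, and $y$ assigns a sign to each pair $(v,c)$ with $c\in L_v^j$. When $j=0$ each average has absolute value at most $\mathrm{val}(T)$, so $\Phi_0\le\mathrm{val}(T)$. By (b), and because all signs on $U_1$ may be reversed, $\|f_T\|\le\Phi_3$.

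Fix $j\geq 1$ and condition on the labels of the parts $U_i$ with $i<j$. Let $w$ stand for a choice of $s$ and of the signs $y$ on the two parts other than $U_j$. It ranges over the same set in $\Phi_{j-1}$ and in $\Phi_j$. For $v\in U_j$ and $c\in[N]$, let $F_v(c;w)$ be the contribution of the edges containing $v$ when $v$ is given the single label $c$ and the sign $+1$. Optimizing the signs on $U_j$ gives
$$\Phi_j=\max_w\sum_{v\in U_j}|F_v(\pi(v);w)|,\qquad\Phi_{j-1}=\max_w\sum_{v\in U_j}\mathbb E_{\pi(v)}|F_v(\pi(v);w)| .$$
The labels $\pi(v)$ are independent, so symmetrization yields
$$\mathbb E\,\Phi_j-\Phi_{j-1}\le2\,\mathbb E\max_w\sum_v\varepsilon_v|F_v(\pi(v);w)|\le2\,\mathbb E\max_w\sum_v\varepsilon_vF_v(\pi(v);w).\tag{5}$$
The second step is the contraction principle, which says that applying a 1-Lipschitz function to the coordinates of $t$ does not increase $\mathbb E\sup_t\sum_v\varepsilon_vt_v$ [8, Theorem 11.6].

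For fixed $\pi$ we estimate the right side of (5) by Lemma 3.2. A point of $\Omega$ is an edge $e\sim\mu$ together with a uniform $a\in L^j_{e_1}\times L^j_{e_2}\times L^j_{e_3}$. Take $\zeta=e_j$ and $h=T(a)$, and let $\alpha,\beta$ be the two pairs $(e_i,a_i)$ with $i\ne j$. Give the pair $(u,c)$ the weight $p(u)/|L_u^j|$. The hypotheses of the lemma follow from (a) and (c), and $|A|+|B|\le nN\le n^2$. Averaging over all labels gives $\mathbb E\|h\|_{L_2(\lambda)}^2=\sigma^2$. Therefore $\mathbb E\Phi_j-\mathbb E\Phi_{j-1}\le10\sigma\sqrt{2\delta\log n}$, and summing over $j$,
$$\mathbb E\|f_T\|\le\mathrm{val}(T)+30\sigma\sqrt{2\delta\log n}.\tag{6}$$

Finally, let $M=\xi^1\otimes\xi^2\otimes\xi^3$, where the sign vectors $\xi^i$ attain $\mathrm{val}(T)$. Set $x_v=\xi^i_{\pi(v)}$ for $v\in U_i$, and $x_v=1$ for $v\notin U$. Then $f_T(x)=X_M$, so $\|f_T\|\ge X_M$. By (6) and the variance bound,
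$$\mathbb E\,\big|\,\|f_T\|-\mathrm{val}(T)\big|\le\mathbb E\big(\|f_T\|-X_M\big)+\mathbb E\,|X_M-\mathrm{val}(T)|\le30\sigma\sqrt{2\delta\log n}+\sigma\sqrt{3\delta}.$$
Since $n\ge3$, the lemma follows. $\square$

*Proof of Theorem 3.1 for $k=3$.* Consider nonnegative variables $\ell_{uv}$ indexed by ordered pairs of distinct vertices. Minimize $t$ subject to
$$\sum_{u,v\in e,\ u\ne v}\ell_{uv}\ge1\quad(e\in H),\qquad\sum_v\ell_{uv}\le t\quad(u\in[n]),$$
and let $t^*$ be the optimum. The arcs with $\ell_{uv}\ge1/6$ dominate $H$, so $\kappa(H)\le6t^*$.

By duality, there are a measure $\nu$ on $H$ of total mass $t^*$ and a probability vector $p$ on $[n]$ such that $\nu(u,v)\le p(u)$ for all $u\ne v$. In a uniformly random partition $[n]=U_1\cup U_2\cup U_3$, a triple meets all three parts with probability $2/9$. Fix a partition for which these triples have mass at least $2t^*/9$, and let $\mu$ be the normalized restriction of $\nu$ to them. Together with $S=\{1\}$ this is a $\delta$-core for $\delta=27/\kappa(H)$. Now apply Lemma 3.3. $\square$

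### 3.1 The case $k\ge4$

We must now deal with the other $k-3$ vertices of each edge. Those that are nearly determined by another vertex will be absorbed into it. The rest will be confined to a set so small that its assignments can serve as the family $S$.

**Lemma 3.4.** *There is $C_k\geq 1$ such that for all $\delta\in(0,1]$, every $k$-uniform hypergraph on $[n]$ with $\kappa(H)>(C_k\delta^{-1}\log n)^{C_k}$ has a $\delta$-core.*

*Proof.* Put $\Lambda=k^k(1+k\log_2n)^{k^2}$ and $B=144k\Lambda/\delta$.

*Step 1: a nearly uniform piece.* Given a nonempty $H'\subseteq H$, choose a partition $[n]=V_1\cup\dots\cup V_k$ such that the set $E$ of edges of $H'$ meeting every part has size at least $k^{-k}|H'|$. Write $e_i$ for the vertex of $e\in E$ in $V_i$. Classify the edges of $E$ by the dyadic intervals containing the degrees $\deg_E(e_i)$ and the codegrees $\deg_E(e_i,e_j)$. The largest class $F$ satisfies $|E|\le|H'|\le\Lambda|F|$, and there are numbers $\Delta_i,\Delta_{ij}$ with
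$$\Delta_i\le\deg_E(e_i)<2\Delta_i,\qquad\Delta_{ij}\le\deg_E(e_i,e_j)<2\Delta_{ij}\qquad(e\in F,\ i\ne j).$$

Start with $H'=H$ and repeatedly remove such a class. Each round removes at least a $1/\Lambda$ fraction of the remaining edges, so there are at most $k\Lambda\log n+1\le\Lambda^2$ rounds. Since $\kappa$ is subadditive under unions, in some round $\kappa(F)\ge\kappa(H)/\Lambda^2$. Fix the partition and the sets $E,F$ of that round.

Let $g_{ij}$ be the largest number of neighbors in $V_j$ that a vertex of $V_i$ has in $F$, and let $g_{ii}=1$. Then $g_{il}\le g_{ij}g_{jl}$. For $i\ne j$, counting the edges of $E$ at a vertex gives $g_{ij}\le2\Delta_i/\Delta_{ij}$. Hence, if $u\in V_i$ and $v\in V_j$ lie in a common edge of $F$,
$$\deg_E(u,v)\le\frac{4\deg_E(u)}{g_{ij}}.\tag{7}$$

*Step 2: selecting the parts.* We maintain a set $R\subseteq[k]$ and a number $t\geq 1$ such that for each $j\in[k]$ there is $i\in R$ with $g_{ij}\le t$. Initially $R=[k]$ and $t=1$. If distinct $i,j\in R$ satisfy $g_{ij}\le(Bt^k)^{k+1}$, delete $j$ from $R$ and replace $t$ by $t(Bt^k)^{k+1}$. Submultiplicativity preserves the invariant. The process stops after fewer than $k$ steps, with $t\le B^{O_k(1)}$. For each $j\notin R$ fix $i(j)\in R$ with $g_{i(j)j}\le t$.

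Suppose that $|R|\le2$. For each $j\notin R$, draw arcs from every vertex of $V_{i(j)}$ to its $F$-neighbors in $V_j$. These arcs dominate $F$, so $\kappa(H)\le\Lambda^2kt$. This contradicts the hypothesis if $C_k$ is large enough. Therefore $|R|\ge3$. With $q=Bt^k$, we have $g_{ij}>q^{k+1}$ for all distinct $i,j\in R$.

*Step 3: absorbing the parts outside $R$.* For each $j\notin R$ and each $u\in V_{i(j)}$ covered by $F$, choose an $F$-neighbor $\varphi_j(u)\in V_j$ uniformly and independently. Let $F'$ consist of the edges $e\in F$ with $e_j=\varphi_j(e_{i(j)})$ for all $j\notin R$. Each edge survives with probability at least $t^{-k}$. Fix a choice with $|E|\le\Gamma|F'|$, where $\Gamma=\Lambda t^k$. Note that $q=144k\Gamma/\delta$.

For an assignment $x$, and a vertex $u\in V_i$ covered by $F'$ with $i\in R$, put $x'_u=x_u\prod_{j:\,i(j)=i}x_{\varphi_j(u)}$. Then
$$x_e=\prod_{i\in R}x'_{e_i}\qquad(e\in F').\tag{8}$$
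Let $\nu$ be the uniform probability measure on $F'$, and let $p(u)=\deg_E(u)/|E|$, so that $p(V_i)=1$. By (7),
$$\nu(u)\le\Gamma p(u),\qquad\nu(u,v)\le\frac{4\Gamma p(u)}{q^{k+1}}\qquad(u\in V_i,\ v\in V_j,\ i,j\in R,\ i\neq j).\tag{9}$$

*Step 4: thinning all but three parts.* Renumber so that $1,2,3$ are the indices in $R$ with the smallest values of $\Delta_i$. Put $U_i=V_i$ for $i\le3$, and $m=|E|/\max\{\Delta_1,\Delta_2,\Delta_3\}$. Let $W$ be the set of vertices covered by $F'$ in the other $r=|R|-3$ parts indexed by $R$. Each of them has degree at least $|E|/m$ in $E$, so $|W|\le km$. Each $v\in U$ covered by $F'$ has $p(v)\le2/m$.

Keep each vertex of $W$ independently with probability $1/q$, and call the resulting set $W'$. Put $\nu'(e)=q^r\nu(e)$ if $e\cap W\subseteq W'$, and $\nu'(e)=0$ otherwise. The expected total mass of $\nu'$ is 1. For $v\in U$, (9) gives
$$\begin{aligned}\mathbb E\,\nu'(v)^2=\sum_{e,e'\ni v}\nu(e)\nu(e')q^{|e\cap e'\cap W|}&\le\nu(v)^2+q^k\sum_{w\in W}\nu(v,w)^2\\&\le\nu(v)\Big(\frac{2\Gamma}m+\frac{8k\Gamma}{qm}\Big)\le\frac{3\Gamma}m\nu(v).\end{aligned}$$
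Hence $\mathbb E\sum_{v\in U}\nu'(v)^2\le9\Gamma/m$.

Delete all edges that contain a vertex $v\in U$ with $\nu'(v)>36\Gamma/m$. The expected deleted mass is at most $1/4$, so the remaining mass $Z$ satisfies $\mathbb EZ\ge3/4$. Since $\mathbb E|W'|\le km/q$, there is an outcome with
$$Z-\frac{q|W'|}{4km}\ge\frac12 .$$
For this outcome, $Z\ge1/2$ and $|W'|\le4kmZ/q$.

Let $\mu$ be the remaining measure divided by $Z$. Let $S$ consist of the functions $e\mapsto\prod_{w\in e\cap W}\xi_w$ with $\xi\in\{-1,1\}^{W'}$. Condition (b) follows from (8). Conditions (a) and (c) follow from
$$\mu(u,v)\le2q^k\nu(u,v)\le\frac{8\Gamma}qp(u)\le\delta p(u),\qquad\mu(v)\log|S|\le\frac{36\Gamma}{mZ}\cdot\frac{4kmZ}q=\delta.\qquad\square$$

*Proof of Theorem 3.1 for $k\ge4$.* Take $C_k$ from Lemma 3.4, and put $c_k=1/(2C_k)$ and $\delta=\kappa(H)^{-c_k}$. If $\rho(H)>C_k$, then $C_k\delta^{-1}\log n<\kappa(H)^{2c_k}$, so $H$ has a $\delta$-core. Since $\delta\log n=1/\rho(H)$, Lemma 3.3 completes the proof. $\square$

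### 3.2 Integrality gaps and hardness of approximation

**Corollary 3.5.** *For every $k\ge3$ and $\varepsilon\in(0,1/8)$ there are $c,\eta>0$ such that every nonempty $k$-uniform hypergraph $H$ satisfies*
$$K_D(H)\ge c\,\rho(H)^{\frac18-\varepsilon}\qquad\text{whenever }\ 2k\le D\le\rho(H)^\eta .$$

*Proof.* Since $K_D(H)\ge1$, we may assume that $\rho=\rho(H)$ is large. Put $N=\lfloor\sqrt\rho\rfloor$ and $m=\lceil N^{3/2-4\varepsilon}\rceil$. Choose $m$ independent uniform ordered triples $\tau_l$ of distinct elements of $[N]$, and independent uniform signs $b_l$. Let
$$T=\frac{N^3}m\sum_{l=1}^mb_l\mathbf 1_{\tau_l}.$$
Then $\mathbb E\,\sigma(T)^2=N^3/m$. By Hoeffding's inequality and a union bound over $2^{3N}$ assignments, $\mathrm{val}(T)\le3\sqrt{N/m}$ with probability $1-o(1)$.

By Schoenebeck's theorem [17], there is $\eta'=\eta'(\varepsilon)>0$ such that, with probability $1-o(1)$, some pseudo-expectation of degree at least $N^{\eta'}$ on $\{-1,1\}^N$ satisfies $\widetilde{\mathbb E}\prod_{a\in\tau_l}\xi_a=b_l$ for every $l$. Fix an outcome with these two properties and with $\sigma(T)^2\le2N^3/m$. The tensor $M(a,b,c)=\widetilde{\mathbb E}\,\xi_a\xi_b\xi_c$ takes values in $[-1,1]$, and $\langle T,M\rangle=1$.

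The proof of Theorem 3.1 provides a $\delta$-core with $\delta\log n\le27/\rho$. Since $\sigma(T)^2/\rho\le2N/m$, Lemma 3.3 gives
$$\mathbb E\|f_T\|=O\big(\sqrt{N/m}\big),\qquad\mathbb EX_M=1,\qquad\operatorname{Var}X_M=o(1).$$
So some labeling $\pi$ has $\|f_T\|=O(\sqrt{N/m})$ and $X_M\ge1/2$.

Substitute $x_v=\xi_{\pi(v)}$ for $v\in U$ and $x_v=1$ otherwise, and then apply $\widetilde{\mathbb E}$. This defines a pseudo-expectation of the same degree on $\{-1,1\}^n$, and its value on $f_T$ is $X_M$. Taking $\eta=\eta'/3$, we get $K_D(H)=\Omega(\sqrt{m/N})=\Omega(\rho^{1/8-\varepsilon})$. $\square$

In the next statement the hypergraphs need not be explicit, and the circuits may depend on them arbitrarily.

**Corollary 3.6.** *For each large $n$, let $H_n$ be any $k$-uniform hypergraph on $[n]$. Consider the problem of approximating $\|f\|$ for $f\in\mathcal P(H_n)$ with rational coefficients.*

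1. *Suppose that $\kappa(H_n)\ge n^\gamma$ for some $\gamma>0$ and all large $n$. Then for every $\varepsilon\in(0,1)$, circuits of quasi-polynomial size cannot achieve the factor $2^{(\log n)^{1-\varepsilon}}$, unless NP has circuits of quasi-polynomial size.*
2. *Suppose that $\log\kappa(H_n)/\log\log n\to\infty$. Then circuits of polynomial size cannot achieve any constant factor, unless for every $\varepsilon>0$ every language in NP has circuits of size $2^{O(m^\varepsilon)}$ on inputs of length $m$.*

*Proof.* Take an instance of Max-E3-Lin-2 in $N$ variables, and let $T$ be its symmetric coefficient tensor. By (1), $N^3\mathrm{val}(T)$ is within a constant factor of its advantage over a random assignment. If $\rho(H_n)$ is at least a large constant times $N^3$, then Theorem 3.1 and Markov's inequality give
$$\tfrac12\mathrm{val}(T)\le\|f_T\|\le\tfrac32\mathrm{val}(T)$$
with probability at least $9/10$.

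The core does not depend on $T$, so it can be built into a circuit. It suffices to store $\mu$ to precision $n^{-k-4}$, because $\max|T|\le N^3\mathrm{val}(T)$. The randomness is removed by taking the median of polynomially many trials and fixing the random bits. Thus a circuit achieving a factor $\alpha$ on $\mathcal P(H_n)$ gives a circuit achieving $O(\alpha)$ for the advantage in $N$ variables, with polynomial overhead.

For the first claim take $n=N^{C'}$, where $C'$ is large in terms of $k$ and $\gamma$. The resulting factor is at most $2^{(\log N)^{1-\varepsilon/2}}$ for large $N$. Achieving this is NP-hard under quasi-polynomial time reductions [13].

For the second claim, [12] reduces inputs of length $m$ of any NP language to constant factor approximation of the advantage in $N=m^{O(1)}$ variables. Take $n=2^{\lceil m^\varepsilon\rceil}$. Then $\rho(H_n)$ eventually exceeds every fixed power of $m$, so the reduction above applies. $\square$

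## 4 Discussion and open problems

- For $k=3$, the parameter $\kappa$ cannot determine $K_D$ more precisely than up to a polynomial. Theorem 2.4 gives supports with gap $\Omega(\kappa)$, while the complete hypergraph has gap $O(\sqrt\kappa)$ by [14]. So the best exponent in Corollary 3.5 for $k=3$ lies between $1/8$ and $1/2$. Random systems give the exponent $1/4$ on the complete hypergraph, and we do not know whether $1/4$ holds on every support. For $k\ge4$ we have not tried to optimize the exponents.

- Some dependence on $n$ is needed in Corollary 3.6. A complete hypergraph on $\lfloor\log n\rfloor$ of the $n$ vertices has $\kappa=\Theta(\log n)$, and exhaustive search solves the problem on it in polynomial time. This example says nothing about relaxations of fixed degree. For fixed $D$, does $K_D(H)$ tend to infinity with $\kappa(H)$, uniformly in $n$?

- The form $f_T$ changes sign when the variables in $U_1$ are negated, so $\max f_T=\|f_T\|$. The lower bounds of Section 3 therefore apply to the one-sided maximum for every $k$. For even $k$, Theorem 2.3 controls only $\max|f|$. It would be interesting to find the parameter of $H$ that governs $\max f$ in that case. The results of [2] show that already for graphs it must carry information that $\kappa$ does not.
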